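# Self-Stabilizing Learning from Payoffs Alone in Large Anonymous Games with a Common Lipschitz Payoff Function

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learning rule for a large system should work however the system was started. Stage learning is known to reach approximate equilibrium in large anonymous games when best-reply dynamics converge and all agents begin their stages together. We give a rule that needs neither condition. There are $n$ agents who choose among $k$ actions in simultaneous rounds. Their mean payoffs are given by a common, unknown, $K$-Lipschitz function of the action distribution. Each agent sees only his own noisy payoffs, remembers $R=(kK/\eta)^{O(k)}$ rounds, and has no round counter. Suppose that $n\ge R$ and that at any time at most a $\beta$ fraction of the agents are Byzantine or recently corrupted. We measure the per capita regret of the other agents against the current round's play. From arbitrary initial memories, its expected average over any $R$ consecutive rounds after the first $2R$ is at most $\eta+24K\beta$. The term $K\beta$ is optimal up to a constant, and no rule independent of $n$ can dispense with the averaging over rounds.

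## 1. INTRODUCTION

The designer of a distributed system has little control over the state in which he finds it. Users join at different times, machines restart with stale data, and some participants misbehave. A learning rule for such a system should use only an agent's own payoffs. Its learning time should not grow with the number of agents. It should also be *self-stabilizing* [3]: it should recover from any state, and here it must do so while some agents remain faulty.

Kash, Friedman, and Halpern [10] address the first two requirements for large anonymous games with a common Lipschitz utility function. Their main result (their Theorem 3.5) is that most stage learners follow an approximate best-reply sequence, and so reach approximate equilibrium if such sequences converge. This excludes games as simple as rock-paper-scissors. It also relies on a clock, since all agents must agree on which rounds begin a stage. They leave Byzantine agents as an open issue.

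With a clock, agents could try every candidate equilibrium in unison. The difficulty is to handle all games without one. Agents who see only noisy payoffs from an unknown game have no obvious way to agree on where they are in the search. Any sharp test, such as "restart if payoffs have changed," can split the population when the data lie near its threshold.

In Section 3, we obtain a clock from the failure to converge. Agents reply to a slowly updated forecast of the payoffs. If the forecast settles, play is near equilibrium. If it does not, the payoffs drift, and everyone sees the same drift. The agents use it to time a search for a self-fulfilling forecast. Each step is a Lipschitz function of the recent payoff record, so agents with slightly different data act almost identically.

The resulting theorem covers every payoff function allowed in [10], for all sufficiently large finite populations. It allows arbitrary initial memories and an adaptive adversary, and it gives an explicit time bound independent of the population size. It also allows each agent a private Lipschitz valuation of the payoffs, provided he knows it.

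There are two costs. The time bound is exponential in the number of actions, with very large constants. And we obtain approximate equilibrium in most rounds of every long window, whereas [10] obtains it in all late stages of the games it covers. In Section 4, we show that a bound that is uniform over games and populations must allow exceptional rounds, and that our dependence on the fraction of faulty agents is optimal up to a constant.

## 2. RELATED WORK

One approach to learning in large games is to restrict the payoffs. Besides [10], Babichenko [1] proves fast convergence of a best-reply dynamic in small-influence aggregative games. Yardim, Cayci, and He [13] study essentially our model without faults. For monotone payoffs and bandit feedback, they bound exploitability after $T$ rounds by $\tilde O(n^{3/4}/\sqrt T+n^{-1/4})$. We need no monotonicity, and our time bound does not grow with $n$.

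A second approach is search. Regret testing [5, 6] and the dynamics of Hart and Mas-Colell [8] reach approximate equilibrium in broad classes of games. They search the space of strategy profiles, whose size is exponential in $n$. We borrow the idea of exhaustive search, but search a space of dimension $k$.

There is also work on removing synchronization. Yongacoglu, Arslan, and Yüksel [14] allow unaligned stages in weakly acyclic games. Yang [12] treats asynchronous mean-field learning under monotonicity, with policies that observe the population distribution. Boczkowski, Korman, and Natale [2] give self-stabilizing clocks for large populations, using explicit messages and time that grows with $n$.

Closest in method is the work of Kakade and Foster [9] and Foster and Hart [4]. We take from them the plan of having everyone play a smoothed best reply to a forecast that is usually an approximate fixed point. The forecaster of [4] is stationary and has finite recall. However, the players must observe the same history and hold the same forecasts, and the forecast is not continuous in that history. Our forecaster is Lipschitz and does not take its own earlier forecasts as input. These properties let agents run it on private noisy data from arbitrary states.

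Finally, the idea of turning sparse markers into a continuous counter that usually advances at unit speed comes from topological dynamics, in Lindenstrauss's Rokhlin-type lemma [11] (see also Gutman [7]). We prove the quantitative version that we need. Beyond elementary probability, the only results we use without proof are Brouwer's theorem and the Azuma–Hoeffding inequality.

## 3. THEORETICAL RESULTS

### 3.1 Large Anonymous Games with Faults

There are $n$ agents and a set $A$ of $k\ge2$ actions. Let $X=[0,1]^A$, and let $\|\cdot\|$ be the sup norm. In round $t=0,1,\dots$, agent $i$ plays $a_{i,t}$, and $\rho_t\in\Delta(A)$ is the empirical distribution of the $n$ actions. He then receives a random payoff in $[0,1]$. Given the past and all choices made in round $t$, its mean is $u(a_{i,t},\rho_t)$. Different agents' payoffs may be correlated. We write $U(\rho)=(u(a,\rho))_{a\in A}\in X$ and assume that, for some $K\ge1$,
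$$\|U(\rho)-U(\rho')\|\le K\|\rho-\rho'\|_1 .$$
Agents know $A$ and $K$, but not $u$, $n$, or $t$.

Agent $i$'s utility for action $a$ is $f_i(a,U(\rho))$. His *valuation* $f_i(a,\cdot):X\to[0,1]$ is 1-Lipschitz and known to him. The model of [10], with payoffs rescaled, has $f_i(a,x)=x_a$. Define
$$\operatorname{reg}_i(a,x)=\max_{a'}f_i(a',x)-f_i(a,x).$$
This is 2-Lipschitz in $x$. Action $a$ is an *$\eta$-best reply* to $\rho$ for $i$ if $\operatorname{reg}_i(a,U(\rho))\le\eta$.

A rule has *recall* $R$ if an agent's mixed action is a fixed function of his valuation and his records of the last $R$ rounds. These records are arbitrary at round $0$. Before each round, an adversary who sees the whole past declares some agents *faulty* for that round. It chooses their actions and may overwrite their memories. Let $\mathcal F_t$ consist of the past together with the adversary's choices for round $t$. Given $\mathcal F_t$, the other agents follow the rule and randomize independently.

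**Definition 3.1.** An agent is *sound* in round $t\ge R$ if he is not faulty in any of the rounds $t-R,\dots,t$. The adversary is *$\beta$-bounded* if at most $\beta n$ agents are unsound in each round $t\ge R$. The *gap* of round $t$ is
$$\operatorname{gap}_t=\frac1n\sum_{i\text{ sound in round }t}\operatorname{reg}_i(a_{i,t},U(\rho_t)).$$

The gap compares each action with the best reply in the same round. It therefore measures how far play is from Nash equilibrium, which regret against a fixed action in hindsight does not. An agent's actual gain from deviating differs from his regret by at most $2K/n$.

### 3.2 Forecast Dynamics

If all agents reply to a forecast $y\in X$, the result is some payoff vector $G(y)$. We want $y\approx G(y)$, although $G$ is unknown. In this subsection we solve this problem deterministically, in continuous time.

Write $\langle r\rangle=\min\{1,\max\{0,r\}\}$. Fix integers $m\ge2$ and $\Lambda\ge1$, and let $\varepsilon=1/m$. Let $g_1,\dots,g_N$ be the $N=(\Lambda m+1)^k$ points of $X$ whose coordinates are multiples of $\varepsilon/\Lambda$, and put $g_{N+j}=g_j$. Set
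$$P=4Nm,\quad J=4\Lambda m^2,\quad c=\frac1{8Jm},\quad L=\frac{40km^2P}{c^3},\quad H=JL,\quad W=mH .$$
A *record* is a continuous function $w:\mathbb R\to X$. Its forecast is built in five steps.

**Drift.** For $q=(a,l)$ with $a\in A$ and $l\in\{0,\dots,m-1\}$, let
$$h_q(t)=\frac1L\int_{t-L}^t\langle mw_a(s)-l\rangle\,ds,\qquad z_q(t)=\frac1L\int_{t-L}^th_q(s)\,ds,\qquad v_q(t)=h_q(t)-h_q(t-L).$$
The vector $h$ is a smoothed cumulative histogram of recent payoffs, and $v$ measures its drift. Note that $z_q\in[0,1]$, that $z_q'=v_q/L$, and that $v_q$ is $(2/L)$-Lipschitz.

**Clock.** A pulse occurs when some $z_q$ passes a multiple of $c^2$ quickly enough:
$$p(t)=\max_q\min\Big\{\Big\langle \frac{|v_q(t)|}c-1\Big\rangle,\ \Big\langle1-\frac{4L}c\operatorname{dist}(z_q(t),c^2\mathbb Z)\Big\rangle\Big\}.$$
The smoothed time since the last pulse, and the *phase*, are
$$\theta(t)=\int_{t-2W}^t\Big(1-\max_{[s,t]}p\Big)\,ds,\qquad \phi(t)=\theta(t)\bmod P\in[0,P).$$

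**Gate.** The share of time given to search, and the gate that turns search on, are
$$\lambda(t)=\max_{s\le t}\Big(\Big\langle\frac{\|v(s)\|}c-3\Big\rangle-\frac{t-s}W\Big),\qquad \alpha(t)=\big\langle\min\{\phi(t),\ \lambda(t)P-\phi(t)\}\big\rangle .$$
Only $s\ge t-W$ matters in the maximum. The function $\lambda$ takes values in $[0,1]$ and is $2/(cL)$-Lipschitz.

**Search.** The search visits each grid point once, then divides the rest of the period among those that did best. At time $t$, for $1\le j\le N$, put
$$r_j=\big\|w(\min\{t,\ t-\phi(t)+2j\})-g_j\big\|,\qquad \omega_j=\big\langle1-m(r_j-\min_{j'}r_{j'})\big\rangle,$$
$$\kappa_0=0,\qquad\kappa_j=2j,\qquad \kappa_{N+j}=2N+(P-2N)\frac{\omega_1+\dots+\omega_j}{\omega_1+\dots+\omega_N}.$$
The denominator is at least 1. Let
$$\gamma(t)=g_1+\sum_{j=1}^{2N-1}(g_{j+1}-g_j)\langle\phi(t)-\kappa_j\rangle .$$
Since the $\kappa_j$ are nondecreasing, $\gamma(t)$ is a convex combination of grid points. It equals $g_j$ whenever $\kappa_{j-1}+1\le\phi(t)\le\kappa_j$.

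**Base.** The base forecast averages the payoffs seen while the gate was essentially closed:
$$\chi(t)=\Big\langle1-\Lambda m\max_{[t-1,t]}\alpha\Big\rangle,\qquad b(t)=\frac{\int_{t-H}^t\chi(s)w(s)\,ds}{\max\{\varepsilon H,\ \int_{t-H}^t\chi(s)\,ds\}}.$$

The *forecast* is
$$y(t)=\alpha(t)\gamma(t)+(1-\alpha(t))\,b(t)\in X .$$
Each quantity is defined from $w$ and the quantities listed before it. The construction commutes with time shifts. Since $2W+2L+H+1\le3W$, the value $y(t)$ depends only on $w$ restricted to $[t-3W,t]$.

We use the following inequality several times. In any norm, if $V,V'>0$ and $\|Y'\|\le V'$, then
$$\Big\|\frac YV-\frac{Y'}{V'}\Big\|\le\frac{\|Y-Y'\|+|V-V'|}V.\tag{1}$$
It shows that $b$ is $2/(\varepsilon H)$-Lipschitz, so
$$\|b(s)-b(s')\|\le\varepsilon/\Lambda\qquad\text{whenever }|s-s'|\le2L.\tag{2}$$

Call an interval $[s_0,s_0+P)$ a *cycle* if either $\lambda\equiv0$ on it or $\phi(s)=s-s_0$ throughout it. In both cases,
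$$\alpha(s)=\big\langle\min\{s-s_0,\ \lambda(s)P-(s-s_0)\}\big\rangle\quad\text{on the cycle}.\tag{3}$$
The first lemma says that, most of the time, the clock either runs correctly or is not needed.

**Lemma 3.2.** *For every record, every interval $I$ of length $L$ contains disjoint cycles of total length at least $(1-\varepsilon)L$.*

*Proof.* We first show that if $\lambda(t)>0$, then $p=1$ somewhere in $[t-W-L,t]$. There are $q$ and $s\in[t-W,t]$ with $|v_q(s)|>3c$. On $[s-cL/2,s]$, the function $v_q$ has constant sign and $|v_q|\ge2c$. So $z_q$ moves by at least $c^2$ on this interval and meets $c^2\mathbb Z$. At that moment $p=1$.

Next we show that pulses are sparse. Cut $I$ into $4/c$ pieces of length $cL/4$. Suppose that the $q$th term of $p$ is positive somewhere in a piece. Then $|v_q|\ge c/2$ on the whole piece, so $z_q$ is monotone there with speed at least $c/(2L)$. The term is positive only when $z_q$ is within $c/(4L)$ of a multiple of $c^2$ in $[0,1]$. There are at most $2/c^2$ such multiples, and each accounts for a time interval of length at most 1. Summing over the pieces and the $km$ indices $q$, we can cover $I\cap\{p>0\}$ by at most $Q=8km/c^3$ intervals of length at most 1.

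Removing these leaves at most $Q+1$ intervals. Let $[t_1,t_2]$ be the closure of one of them, so that $p=0$ on it. If $\lambda\equiv0$ there, every subinterval of length $P$ is a cycle. Otherwise, the first paragraph gives $s^*\in[t_1-W-L,t_1)$ with $p(s^*)=1$. For $t\in[t_1,t_2]$ we have $t-s^*\le W+2L\le2W$, and hence
$$\theta(t)=\int_{s^*}^t\Big(1-\max_{[s,t]}p\Big)\,ds=\theta(t_1)+t-t_1 .$$
In either case, disjoint cycles cover all of $[t_1,t_2]$ except for length at most $2P$. The total length lost is at most $Q+2P(Q+1)\le5PQ=\varepsilon L$. ∎

For the next two lemmas, let $G:X\to X$ be $\Lambda$-Lipschitz, and write $D(y)=\|y-G(y)\|\le1$. Let $x:\mathbb R\to X$ be measurable, and let $y$ be the forecast of the record $w(t)=\int_{t-1}^tx(s)\,ds$. We say that $x$ *responds with error $d$* on an interval if $\|x(s)-G(y(s))\|\le d$ there. The error may be adversarial, and the forecaster does not know $d$.

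The base forecast is either accurate or rarely used. The reason is that a heavily used base that keeps moving would be visible in the histogram, whatever the search contributes to it.

**Lemma 3.3.** *If $x$ responds with error $d$ on $[t-H-1,t]$, then*
$$(1-\lambda(t))\,D(b(t))\le3d+16\varepsilon .$$

*Proof.* Let $\mu=1-\lambda(t)$. We may assume $\mu>5\varepsilon$. For $s\in[t-H,t]$, the definition of $\lambda$ gives
$$\lambda(s)\le\lambda(t)+H/W=1-\mu+\varepsilon<1,$$
and therefore $\|v(s)\|<4c$. For $0\le j<J$, put $t_j=t-jL$ and $I_j=[t_j-L,t_j]$. Telescoping gives
$$\|h(t_j)-h(t)\|\le4cJ=\varepsilon/2.\tag{4}$$

On a cycle in $I_j$, (3) gives $\chi(s)=1$ once $s-s_0\ge(1-\mu+\varepsilon)P+1$. This is at least a $\mu-2\varepsilon$ fraction of the cycle. By Lemma 3.2, $\chi=1$ on at least a $\mu-3\varepsilon$ fraction of $I_j$. In particular $\int_{t-H}^t\chi\ge\varepsilon H$, so $b(t)$ is a weighted average of values $w(s)$ with $s\in[t-H,t]$ and $\chi(s)>0$.

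Let $\xi_j=G(b(t_j))$. By (2), consecutive $\xi_j$ differ by at most $\varepsilon$. Suppose that $s\in I_j$ and $\chi(s)>0$. On $[s-1,s]$ we have $\alpha\le\varepsilon/\Lambda$, so by (2) the forecast is within $2\varepsilon/\Lambda$ of $b(t_j)$. Hence
$$\|w(s)-\xi_j\|\le d+2\varepsilon.\tag{5}$$

Fix $a\in A$, and let $\nu_j$ be the law of $w_a(s)$ for $s$ uniform in $I_j$. Given an interval $[r,r']$, the function
$$\zeta\mapsto\big\langle m\zeta-(\lfloor mr\rfloor-1)\big\rangle-\big\langle m\zeta-\lceil mr'\rceil\big\rangle$$
lies between the indicators of $[r,r']$ and $[r-2\varepsilon,r'+2\varepsilon]$. Each of its two terms is either constant on $[0,1]$ or has $\nu_j$-integral $h_q(t_j)$ for some $q$ that does not depend on $j$. So (4) gives
$$\nu_0([r-2\varepsilon,r'+2\varepsilon])\ge\nu_j([r,r'])-\varepsilon .$$
By (5), $\nu_j$ puts mass at least $\mu-3\varepsilon$ within $d+2\varepsilon$ of $\xi_{j,a}$. Thus $\nu_0$ puts mass at least $\mu-4\varepsilon$ within $d+4\varepsilon$ of $\xi_{j,a}$, for every $j$.

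Let $Z=[\min_j\xi_{j,a},\max_j\xi_{j,a}]$. Every $\zeta\in Z$ is within $\varepsilon$ of some $\xi_{j,a}$, so
$$\nu_0([\zeta-d-5\varepsilon,\ \zeta+d+5\varepsilon])\ge\mu-4\varepsilon .$$
Integrate over $\zeta\in Z$. Since $\nu_0$ has total mass 1, we get $(\mu-4\varepsilon)|Z|\le2d+10\varepsilon$. As $|Z|\le1$, this gives $\mu|Z|\le2d+14\varepsilon$.

Finally, $b(t)$ is an average of points satisfying (5), so $|b_a(t)-\xi_{0,a}|\le|Z|+d+2\varepsilon$. Multiplying by $\mu\le1$ and recalling that $\xi_0=G(b(t))$ proves the lemma. ∎

We can now show that the forecast is close to a fixed point on average.

**Lemma 3.4.** *If $x$ responds with error $d$ on $[T-H-1,T+L)$, then*
$$\frac1L\int_T^{T+L}D(y(s))\,ds\le5d+24\varepsilon .$$

*Proof.* Take a cycle $[s_0,s_0+P)$ in $[T,T+L)$, and let $\lambda_0=\lambda(s_0)$. On the cycle, $|\lambda-\lambda_0|\le2P/(cL)\le\varepsilon$. We divide the offsets $s-s_0$ into three classes.

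At offsets of at least $(\lambda_0+\varepsilon)P$, (3) gives $y=b$, so $D(y)\le D(b(s_0))+2\varepsilon$ by (2). These offsets form at most a $1-\lambda_0$ fraction of the cycle. By Lemma 3.3, they contribute at most $3d+18\varepsilon$ to the average of $D(y)$ over the cycle.

Next consider offsets in $(2N,(\lambda_0-\varepsilon)P-1]$, if there are any. Then $\lambda_0>0$, so the offset equals the phase, and $\alpha=1$ at all phases in $[1,(\lambda_0-\varepsilon)P-1]$. For $j\le N$, we thus have $y=g_j$ at phases in $[2j-1,2j]$. After phase $2N$, the numbers $r_j=\|w(s_0+2j)-g_j\|$ and $\kappa_j$ are constant, and $|r_j-D(g_j)|\le d$.

By Brouwer's theorem $G$ has a fixed point. The nearest grid point $g$ satisfies $D(g)\le(1+\Lambda)\varepsilon/(2\Lambda)\le\varepsilon$. So $\omega_j>0$ implies
$$D(g_j)\le r_j+d\le\min_{j'}r_{j'}+\varepsilon+d\le2d+2\varepsilon .$$
At the offsets under consideration, $y$ equals such a $g_j$ except on the $N$ intervals $[\kappa_l,\kappa_l+1]$ with $N\le l<2N$. Excluding these intervals, the second class contributes at most $2d+2\varepsilon$.

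The remaining offsets have total length at most $2N+N+2\varepsilon P+1\le3\varepsilon P$. So the average over the cycle is at most $5d+23\varepsilon$. By Lemma 3.2, the time outside cycles adds at most $\varepsilon$. ∎

Agents will not hold exactly the same record. The next lemma shows that they do not need to.

**Lemma 3.5.** *Let $w$ be a 1-Lipschitz record, and let $\tilde w$ be any record with $\|\tilde w-w\|\le\delta$ on $[t-3W,t]$. Their forecasts satisfy $\|\tilde y(t)-y(t)\|\le W^6\delta$. In particular, $y$ is $W^6$-Lipschitz in time.*

*Proof.* Write $\Delta$ for the largest difference between corresponding quantities at the times on which $y(t)$ depends, and put $\delta'=W^3\delta$. The definitions give
$$\Delta h,\Delta z\le m\delta,\qquad\Delta v\le2m\delta,\qquad\Delta p\le4Lm\delta/c=32mW\delta .$$
Hence $\Delta\theta\le64mW^2\delta\le\delta'$ and $P\Delta\lambda\le2mP\delta/c\le\delta'$.

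Since $\lambda\le1$, we have $\alpha\le\operatorname{dist}(\theta,P\mathbb Z)$. As a function of $\theta$, the gate is therefore continuous across multiples of $P$, and so it is 1-Lipschitz. It is $P$-Lipschitz in $\lambda$. Thus $\Delta\alpha\le2\delta'$ and $\Delta\chi\le2\Lambda m\delta'$. By (1),
$$\Delta b\le m(2\Delta\chi+\delta)\le5\Lambda m^2\delta'.$$

If $\lfloor\theta(t)/P\rfloor\ne\lfloor\tilde\theta(t)/P\rfloor$, then both gates are at most $\delta'$, so $\|\alpha\gamma-\tilde\alpha\tilde\gamma\|\le\delta'$ at time $t$. Otherwise the two phases differ by at most $\delta'$. Since $w$ is 1-Lipschitz, $\Delta r_j\le\delta+\delta'\le2\delta'$, and so $\Delta\omega_j\le4m\delta'$. By (1), $\Delta\kappa_j\le8NmP\delta'=2P^2\delta'$. Hence
$$\Delta\gamma\le2N(1+2P^2)\delta'\le P^3\delta'.$$
In both cases, $\Delta y\le(4+P^3+5\Lambda m^2)\delta'\le W^6\delta$.

For the last claim, compare $w$ with a time shift of itself. ∎

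### 3.3 Forecast Learners

Given $\eta\in(0,1]$, use the construction above with
$$m=\lceil90/\eta\rceil,\qquad\Lambda=4km\lceil K\rceil .$$
One unit of continuous time will correspond to $\tau=W^{16}$ rounds. The recall is $R=4W\tau$.

Let $B_i(y)\in\Delta(A)$ give action $a$ probability proportional to $\langle1-m\operatorname{reg}_i(a,y)\rangle$. An *$\eta$-forecast learner* stores one vector for each of the last $R$ rounds. In every round he does the following.

1. He lays the stored vectors in order on $[-4W,0)$, each on an interval of length $1/\tau$, to form a step function $\hat x$. He computes the forecast at time $0$ of the record $s\mapsto\langle\int_{s-1}^s\hat x\rangle$, clipped coordinatewise. We denote agent $i$'s forecast in round $t$ by $y_{i,t}$.
2. With probability $\varepsilon$ he *explores* by playing a uniformly random action. Otherwise he draws his action from $B_i(y_{i,t})$.
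3. If he explored action $a$, he stores the vector with $km$ times his payoff in coordinate $a$ and zeros elsewhere. Otherwise he stores the zero vector. He discards his oldest vector.

Let $S_i(y)$ be the mixed action in step 2 when the forecast is $y$. Its expected regret against $y$ is at most $2\varepsilon$. The weights defining $B_i$ are $2m$-Lipschitz and sum to at least 1, so (1) gives
$$\|S_i(y)-S_i(y')\|_1\le4km\|y-y'\|.\tag{6}$$

For the analysis, call $[t/\tau,(t+1)/\tau)$ the *slot* of round $t$. Let $x(s)$ equal $x_t=\mathbb E[U(\rho_t)\mid\mathcal F_t]$ on that slot, and let $x(s)=0$ for $s<0$. The record $w(s)=\int_{s-1}^sx$ is 1-Lipschitz. From now on, $y(s)$ denotes its forecast. No agent observes $w$, but most agents compute nearly this forecast. Faulty agents can influence $w$, but they influence it in the same way for everyone.

**Lemma 3.6.** *Let $n\ge R$ and $t_0\ge2R$. There is a random set of* unlucky *agents, of expected size at most $n/W$, with the following property. If $t_0-R\le t<t_0+R$, and agent $i$ is sound in round $t$ and not unlucky, then*
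$$\|y_{i,t}-y(s)\|\le\varepsilon/\Lambda\quad\text{for all $s$ in the slot of round }t .$$

*Proof.* Suppose that $i$ is not faulty in round $t$, and let $\hat x_{i,t}$ be the vector he stores. He explores $a$ with probability $1/(km)$, so
$$\mathbb E[\hat x_{i,t}(a)\mid\mathcal F_t]=\mathbb E[u(a,\rho_t)\mid\mathcal F_t,\ i\text{ explores }a].$$
Given $\mathcal F_t$, the other actions are independent of his choice, and his own action moves $\rho_t$ by at most $2/n$. So this expectation is within $2K/n\le W^{-7}$ of $x_t(a)$.

Let $M_{i,t}=\hat x_{i,t}-\mathbb E[\hat x_{i,t}\mid\mathcal F_t]$ if $i$ is not faulty in round $t$, and let $M_{i,t}=0$ otherwise. Each coordinate is a martingale difference sequence bounded by $km$. Call $i$ unlucky if some coordinate, averaged over some $\tau$ consecutive rounds in $[t_0-2R,t_0+R)$, exceeds $W^{-7}$ in absolute value.

The Azuma–Hoeffding inequality says that an average of $\tau$ martingale differences bounded by $C$ exceeds $\delta$ in absolute value with probability at most $2e^{-\tau\delta^2/(2C^2)}$. There are $k$ coordinates and at most $3R$ blocks of rounds. So $i$ is unlucky with probability at most
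$$6kR\,e^{-W^2/(2k^2m^2)}\le24kW^{17}e^{-W}\le1/W,$$
where we used $W\ge\max\{100,24k,2k^2m^2\}$.

Now let $i$ be sound in round $t$ and not unlucky. His memory consists of $\hat x_{i,t-R},\dots,\hat x_{i,t-1}$. Shift his time axis by $t/\tau$. At every multiple of $1/\tau$ in $[t/\tau-3W,t/\tau]$, his moving average is within $2W^{-7}$ of $w$. Both functions are linear between these points, and clipping can only reduce the difference. Lemma 3.5 gives $\|y_{i,t}-y(t/\tau)\|\le2/W$. It also shows that $y$ moves by at most $W^6/\tau\le1/W$ within a slot. Finally, $3/W\le\varepsilon/\Lambda$. ∎

### 3.4 Convergence Theorem

Lemma 3.6 says that the population acts almost like a single forecaster. Lemma 3.4 says that such a forecaster is nearly right on average. Together they give the main result.

**Theorem 3.7.** *Let $k\ge2$, $K\ge1$, and $\eta\in(0,1]$. The $\eta$-forecast learner has recall $R\le(kK/\eta)^{Ck}$ for an absolute constant $C$. Consider any game as in Section 3.1, with $k$ actions and a common $K$-Lipschitz mean payoff function, played by $n\ge R$ such learners. For all initial memories, every $\beta$-bounded adversary, and every $t_0\ge2R$,*
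$$\mathbb E\Big[\frac1R\sum_{t=t_0}^{t_0+R-1}\operatorname{gap}_t\Big]\le\eta+24K\beta .$$

*Proof.* The recall $R=4W^{17}$ is a fixed polynomial in $k$, $m$, $\Lambda$, and $N=(\Lambda m+1)^k$. Since $kK/\eta\ge2$, the bound on $R$ follows.

Define
$$G(y)=U\Big(\frac1n\sum_{i=1}^nS_i(y)\Big).$$
By (6), $G:X\to X$ is $\Lambda$-Lipschitz. Let $\sigma_t=\mathbb E[\rho_t\mid\mathcal F_t]$, the average of the agents' mixed actions. Given $\mathcal F_t$, the variance of $\rho_t(a)$ is at most $\sigma_t(a)/n$. Hence
$$\mathbb E\big[\|U(\rho_t)-U(\sigma_t)\|\ \big|\ \mathcal F_t\big]\le K\sqrt{k/n}\le\varepsilon.\tag{7}$$

Let $\ell$ be the fraction of agents who are unlucky in Lemma 3.6, and put $d=2\varepsilon+2K(\beta+\ell)$. Take $t_0-R\le t<t_0+R$ and $s$ in the slot of round $t$. All but a $\beta+\ell$ fraction of the agents play $S_i(y_{i,t})$ with $\|y_{i,t}-y(s)\|\le\varepsilon/\Lambda$. By (6),
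$$\|U(\sigma_t)-G(y(s))\|\le K\big(4km\varepsilon/\Lambda+2\beta+2\ell\big)\le d-\varepsilon.\tag{8}$$
By (7), $\|x_t-U(\sigma_t)\|\le\varepsilon$. So on every run, $x$ responds with error $d$ on these slots. The number $d$ is random, which is harmless because Lemma 3.4 is deterministic.

The slots of rounds $t_0,\dots,t_0+R-1$ form an interval of length $4W$, which is a multiple of $L$. The slots of the preceding $R$ rounds have total length $4W\ge H+1$. Lemma 3.4 therefore shows that $D(y(s))$ averages at most $5d+24\varepsilon$ over the first of these intervals.

For $t_0\le t<t_0+R$, let
$$e_t=\frac1n\sum_{i\text{ sound in round }t}\|y_{i,t}-U(\sigma_t)\| .$$
For every $s$ in the slot of round $t$, Lemma 3.6 and (8) give $e_t\le D(y(s))+d+\ell$. Averaging over the slots,
$$\frac1R\sum_{t=t_0}^{t_0+R-1}e_t\le6d+24\varepsilon+\ell.\tag{9}$$

For a sound agent,
$$\operatorname{reg}_i(a_{i,t},U(\rho_t))\le\operatorname{reg}_i(a_{i,t},y_{i,t})+2\|y_{i,t}-U(\sigma_t)\|+2\|U(\sigma_t)-U(\rho_t)\| .$$
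Soundness in round $t$ is determined by $\mathcal F_t$. Given $\mathcal F_t$, the first and last terms on the right each have expectation at most $2\varepsilon$. So $\mathbb E[\operatorname{gap}_t]\le4\varepsilon+2\mathbb E[e_t]$.

Since $2K\,\mathbb E[\ell]\le2K/W\le\varepsilon$, we have $\mathbb E[d]\le3\varepsilon+2K\beta$. By (9), the expected average gap is at most
$$4\varepsilon+12(3\varepsilon+2K\beta)+48\varepsilon+\varepsilon=89\varepsilon+24K\beta\le\eta+24K\beta.\qquad∎$$

The result can be restated in the terms used in [10].

**Corollary 3.8.** *Let $\eta,e,\delta\in(0,1]$. In the setting of Theorem 3.7, suppose that the agents are $(\eta e\delta/4)$-forecast learners with recall $R\le n$, and that $\beta\le\eta e\delta/(100K)$. Call round $t$ good if at least a $1-e$ fraction of all agents play an $\eta$-best reply to $\rho_t$. In any $R$ consecutive rounds after the first $2R$, the expected fraction of good rounds is at least $1-\delta$.*

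*Proof.* The expected average gap is at most $\eta e\delta/2$. Since $\beta\le e/2$, a round that is not good has gap at least $\eta e/2$. Apply Markov's inequality. ∎

The rule thus meets the requirements of Section 1. It uses only an agent's own actions and payoffs, and its time bound does not involve $n$. It starts from any state and tolerates continuing faults without knowing $\beta$.

## 4. LOWER BOUNDS

Theorem 3.7 has an additive term proportional to $K\beta$, and it averages over rounds. Both features are necessary, even with two actions $\{0,1\}$ and $f_i(a,x)=x_a$. In this section, a *rule* is any way of choosing actions from one's own past actions, past payoffs, and private random bits. It may count rounds and use unlimited memory. We write $r=\rho(1)$.

**Proposition 4.1.** *Let $K\ge1$ and $K\beta\le1/2$, with $\beta n$ an integer. There is a $K$-Lipschitz game, and an adversary controlling a fixed set of $\beta n$ agents, such that every rule has $\mathbb E[\operatorname{gap}_t]\ge K\beta/16$ in every round. Here all other agents count as sound.*

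*Proof.* Let $u(0,\rho)=1/2$ and $u(1,\rho)=\langle1/2+K(1/2-r)\rangle$. In each round, all faulty agents play the outcome of one fresh fair coin. Given the sound agents' actions, $r$ takes two equally likely values that differ by $\beta$. So with probability at least $1/2$, we have $|r-1/2|\ge\beta/2$. In that event the majority action has regret at least $K\beta/2$. It is played by at least $(1/2+\beta/2-\beta)n\ge n/4$ sound agents. ∎

The second bound adapts the familiar fact that equilibria cannot be selected continuously across a family of coordination games.

**Proposition 4.2.** *Fix a round $t$ and a rule that does not depend on $n$. Suppose that all agents use this rule from the same initial state, without faults. There is a 1-Lipschitz game in which $\lim_{n\to\infty}\mathbb E[\operatorname{gap}_t]\ge1/100$.*

*Proof.* For $\psi\in[-1,1]$, let $u(0,\rho)=1/2$ and $u(1,\rho)=1/2+F$, where $F=(r-1/2+\psi)/3$. Let payoffs be independent Bernoulli variables with these means. The gap is
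$$(1-r)\max\{F,0\}+r\max\{-F,0\}.$$

An agent has finitely many possible action–payoff histories of each length, and the rule determines the law of his next action given his history. By induction on the round and the law of large numbers, the empirical distribution of histories converges in probability, as $n\to\infty$, to a deterministic limit that is continuous in $\psi$. In particular, $\rho_t(1)$ converges to a continuous function $r(\psi)$, and the expected gap converges to the gap at $r(\psi)$.

Suppose that this limit is below $1/100$ for every $\psi$. At $\psi=-1$ we have $F\le-1/6$, so $r(-1)<1/4$. Likewise $r(1)>3/4$. By continuity, there are $\psi_1<\psi_2$ with $r(\psi_1)=1/4$ and $r(\psi_2)=3/4$. At both points the gap is at least $|F|/4$, so $|r-1/2+\psi|<3/25$. This forces $\psi_1>0>\psi_2$, a contradiction. ∎

## 5. DISCUSSION

### Churn and Changing Conditions

Initial memories are arbitrary, so Theorem 3.7 applies afresh after any disruption. If the payoff function changes, or every agent is corrupted at once, the guarantee resumes $2R$ rounds later. Replacing an agent by a newcomer with the same valuation counts as a fault in one round. Churn of a $\zeta$ fraction of the agents per round therefore adds at most $(R+1)\zeta$ to $\beta$. The tolerable churn rate is small, but it does not depend on $n$.

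### Model Assumptions

As in [10], agents act in common rounds and share one mean payoff function. We use the second assumption in Lemma 3.6, where all agents estimate the same record. Known private valuations cause no difficulty, even if no two agents have the same one. Our proof does not cover agents with different *unknown* payoff functions, or agents who act at different rates.

### Speed and Stability

We have not optimized the constants, and the rule as analyzed is far too slow to deploy. Where best replies converge quickly and stages can be aligned, stage learning remains the practical choice. Forecast learners may also move among approximate equilibria and keep returning briefly to search. Proposition 4.2 rules out a uniform deadline after which every round is good. It leaves open whether a self-stabilizing rule can eventually stay near equilibrium, at a time that depends on the game and the initial state.

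## 6. CONCLUSION

In large anonymous games with a common Lipschitz payoff function, learning requires neither convergent best replies nor aligned stages. Agents who remember boundedly many of their own payoffs can play an approximate Nash equilibrium in most rounds, from any initial state, after a delay independent of their number. A $\beta$ fraction of faulty agents adds $O(K\beta)$ to the average regret, which is optimal. The reason is that slowly adapting play that fails to settle produces a drift that all agents see, and this drift is enough to coordinate a search.
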